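# Optimal Incremental $k$-Center Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

An incremental clustering algorithm partitions a stream of points into at most $k$ clusters, which it may merge but never split. For the $k$-center objective, the doubling algorithm of 1997 has competitive ratio $8$, and its randomized version has ratio $2e$. We prove that both constants are optimal as $k$ grows. The lower bounds use no complexity assumption, allow unlimited time and memory, and hold for points in $\ell_1$. We also determine how much extra clusters help. For a deterministic algorithm to come within a factor $2+\varepsilon$ of the best $k$ centers for all large $k$, $(\ln 4+o(1))\,k/\varepsilon$ clusters are necessary and sufficient.

## 1 INTRODUCTION

Incremental clustering lets a learning system summarize an unbounded stream in bounded space. Each cluster is replaced by one representative and a few aggregate statistics, such as its number of examples. Valko, Kveton, Huang, and Ting (2010), for instance, propagate labels on such a summary. Aggregates can be added together but cannot be taken apart, so clusters may be merged and never split. The largest cluster radius measures how far the summary distorts the data.

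Charikar, Chekuri, Feder, and Motwani (1997) introduced this model. Their *doubling algorithm* keeps the largest radius within a factor $8$ of the offline optimum, or $2e\approx5.44$ in expectation when randomized. They proved a lower bound of $3$ in both cases. To our knowledge, the upper bounds have not been improved and the optimal ratios have remained open.

The best later lower bounds come from *hierarchical* clustering, where a fixed data set is given nested clusterings for all values of $k$ (Dasgupta & Long, 2005). Remote points can be used to take clusters away from an incremental algorithm one at a time, so hierarchical lower bounds carry over. Arutyunova and Röglin (2025) showed that the price of hierarchy for $k$-center is exactly $4$, and exactly $3+2\sqrt2\approx5.83$ if each center must lie in its own cluster. Since these values are tight, this reduction alone cannot go further.

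Better ratios are known when points may be reassigned. McCutchen and Khuller (2008) and Guha (2009) obtain $k$ centers with ratio $2+\varepsilon$ by storing $O((k/\varepsilon)\log(1/\varepsilon))$ points. Forster and Skarlatos (2024) go below $8$ while changing one center per insertion. These algorithms do not maintain a partition that only coarsens. A different relaxation keeps the merging constraint and allows more than $k$ clusters. Ackerman and Dasgupta (2014) advocate extra clusters for recovering well-separated structure from a stream.

We close the gap for $k$ clusters, and find the number of clusters needed for ratio $2+\varepsilon$ up to lower-order terms.

| Quantity | Earlier bounds | This paper |
|---|---|---|
| Deterministic ratio with $k$ clusters | between $4$ and $8$ | $8$ |
| Randomized ratio with $k$ clusters | between $3$ and $2e$ | $2e$ |
| Clusters for deterministic ratio $2+\varepsilon$ | | $(\ln4+o(1))\,k/\varepsilon$ |

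Our main proof draws on three earlier ideas. Arutyunova and Röglin (2025) use incompatible optimal clusterings with rapidly growing clusters. Chrobak, Kenyon, Noga, and Young (2008) obtain clustering lower bounds from online bidding. Charikar et al. (1997) reveal the good centers late. We show that, on a weighted Hamming space, every run of an algorithm contains a bidding sequence whose cost survives the arrival of those centers. The late centers halve the benchmark and give the algorithm almost nothing.

Section 2 reviews the doubling algorithm and online bidding. Section 3 presents our algorithm with extra clusters. Section 4 proves the lower bounds.

We use the following notation. The input is a finite sequence of distinct points in a metric space with distance $d$, and $Z$ is the set of points received so far. We write $[n]=\{1,\dots,n\}$ and
$$\mathrm{OPT}=\min_{S\subseteq Z,\ |S|\le k}\ \max_{x\in Z}d(x,S).$$
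An *incremental algorithm with $s$ clusters* maintains a partition of $Z$ into at most $s$ parts, and two points that share a part must do so forever. The radius of a cluster $C$ is $\min_{c\in Z}\max_{x\in C}d(c,x)$, and $\mathrm{ALG}$ is the largest radius. The algorithm is *$\rho$-competitive* if $\mathbb E[\mathrm{ALG}]\le\rho\,\mathrm{OPT}$ on every input fixed in advance. All our results also hold if each center must lie in its own cluster. This leaves $\mathrm{OPT}$ unchanged, cannot decrease $\mathrm{ALG}$, and is satisfied by the algorithms below.

## 2 DOUBLING AND ONLINE BIDDING

Both results in this section are known. We include short proofs for completeness. Throughout the paper, we use the fact that any $k+1$ input points contain two at distance at most $2\,\mathrm{OPT}$, because two of them share an optimal center.

We state the doubling algorithm with a general multiplier $m>1$ and use the corresponding drift bound $Rm/(m-1)$, as in Valko et al. (2010). The first $k+1$ points are representatives. Let $\lambda$ be their smallest pairwise distance, and set $R=\lambda m^{\theta-1}$ for some $\theta\in[0,1)$. While there are $k+1$ representatives, the algorithm multiplies $R$ by $m$ and keeps a maximal subset whose pairwise distances exceed $R$. The cluster of each discarded representative is merged into that of a kept one within distance $R$. A new point joins a representative within distance $R$ if there is one, and otherwise becomes a representative.

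**Proposition 1** (Charikar et al., 1997)**.** *The doubling algorithm is $8$-competitive for $m=2$. It is $2e$-competitive for $m=e$ and uniformly random $\theta$.*

**Proof:** Every point is within $R+R/m+\dots=Rm/(m-1)$ of its representative. The value $R$ is raised only when $R<2\,\mathrm{OPT}$. So it never exceeds the smallest number $\lambda m^{\theta+j}$, $j\in\mathbb Z$, that is at least $2\,\mathrm{OPT}$. This number equals $2\,\mathrm{OPT}\,m^{\theta'}$ with $\theta'\in[0,1)$, and $\theta'$ is uniform if $\theta$ is. The ratio is therefore at most $2m^2/(m-1)$ always, and at most $2m/\ln m$ in expectation. ∎

In *online bidding* on $[1,U]$, a player chooses bids $1\le\beta_1<\dots<\beta_r=U$. Against a threshold $T\in[1,U]$, the cost $\mathrm{pay}(T)$ is the sum of the bids up to and including the first one that is at least $T$.

**Lemma 1** (Chrobak et al., 2008)**.** *For every $c<4$ and all large $U$, no bids satisfy $\mathrm{pay}(T)\le cT$ for all $T\in[1,U]$. For every $c<e$ and all large $U$, no random bids satisfy $\mathbb E[\mathrm{pay}(T)]\le cT$ for all $T\in[1,U]$.*

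**Proof:** Suppose that deterministic bids satisfy the bound, and let $S_i=\beta_1+\dots+\beta_i$ and $q_i=S_{i+1}/S_i$. Taking $T=1$ gives $S_1\le c$, and letting $T$ decrease to $\beta_i$ gives $S_{i+1}\le c\beta_i$. Hence $q_1\le c$, and for $2\le i<r$,
$$q_i\le c\,(1-1/q_{i-1})\le(c/4)\,q_{i-1}.$$
Since every $q_i$ exceeds $1$, the number $r$ is bounded in terms of $c$. So is $U\le S_r\le c^r$.

For the second claim, put $\beta_0=1$. The inequality $x\ge e\ln x$ gives
$$\int_1^U\frac{\mathrm{pay}(T)}{T^2}\,dT=\sum_{i=1}^r\beta_i\Big(\frac1{\beta_{i-1}}-\frac1U\Big)\ge e\ln U-\frac{\mathrm{pay}(U)}U.$$
Taking expectations yields $c\ln U\ge e\ln U-c$, which fails for large $U$. ∎

## 3 ALGORITHM

In Proposition 1, a multiplier close to $1$ tracks the optimum accurately but causes a large drift. Extra clusters remove this conflict. We plan each merge in advance, and carry it out only when $R$ has grown enough to cover its whole cost.

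### 3.1 DELAYED MERGING

Fix $\varepsilon\in(0,1)$ and set
$$m=1+\varepsilon/2,\qquad b=\big\lceil\sqrt{\log_m2}\,\big\rceil,\qquad J=b^2,$$
so that $m^J\ge2$. The algorithm works in phases. Phase $i$ has a radius $R_i$ and opens at most $k$ clusters, whose representatives form a set $A_i$. Initially $i=1$, $R_1=0$, and $A_1=C_0=\emptyset$.

Merges are planned by farthest-first traversal (Gonzalez, 1985). The routine $\mathrm{Reduce}(S)$ selects $\min(k,|S|)$ points of $S$, each as far as possible from those selected before it. It assigns every point of $S$ to a nearest selected point. It returns the selected set and the largest assignment distance $\delta$. If $\delta>0$, the selected points and a farthest remaining point are pairwise at least $\delta$ apart. Hence $\delta\le2\,\mathrm{OPT}$ from then on. To *carry out* the plan is to merge the clusters whose representatives were assigned to the same point, which becomes their representative.

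Figure 1 gives the update. Every $b$ phases, we plan to reduce the recent clusters to a set $B_i$. Every $J$ phases, we plan to reduce the whole past to a set $C_i$.

```
Inputs:
  a new point x, the phase i, the current clusters and plans

Algorithm:
  if d(x, a) ≤ R[i] for some a in A[i]
    add x to the cluster of a
  else
    if |A[i]| = k
      λ[i] ← smallest pairwise distance in A[i] ∪ {x}
      if b divides i
        (B[i], δ) ← Reduce(A[i−b+1] ∪ A[i−b+2] ∪ ... ∪ A[i])
        λ[i] ← max(λ[i], δ)
      if J divides i
        (C[i], δ) ← Reduce(C[i−J] ∪ B[i−J+b] ∪ B[i−J+2b] ∪ ... ∪ B[i])
        λ[i] ← max(λ[i], δ)
      R[i+1] ← m·λ[i];  i ← i + 1;  A[i] ← ∅
      carry out the plans for B[i−J] and C[i−2J], if they exist
    open the cluster {x} and add x to A[i]

Outputs:
  the updated phase, clusters, and plans
```

Figure 1: One step of incremental clustering with delayed merging.

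### 3.2 RADIUS AND NUMBER OF CLUSTERS

**Proposition 2.** *The algorithm in Figure 1 is $(2+\varepsilon)$-competitive. It uses at most*
$$(b^2+3b)\,k=\Big(\frac{\ln4}{\varepsilon}+O(\varepsilon^{-1/2})\Big)k$$
*clusters, and stores one point per cluster.*

**Proof:** When phase $i$ ends, $\lambda_i>R_i$, and $\lambda_i\le2\,\mathrm{OPT}$ holds from then on. Thus in every phase $p$,
$$R_p\le2m\,\mathrm{OPT}=(2+\varepsilon)\,\mathrm{OPT}.$$
Moreover, $\lambda_{i+j}>R_{i+j}\ge m^j\lambda_i$ for $j\ge1$. We show that during phase $p$, every point is within $R_p$ of its representative.

A cluster of $A_i$ lies within $R_i\le R_p$ of its representative. A cluster of $B_i$ lies within $R_i+\lambda_i\le2\lambda_i$ of its representative. It is formed in phase $i+J$, and $R_{i+J}\ge2\lambda_i$. By induction, a cluster of $C_i$ lies within $3\lambda_i$ of its representative. Indeed, its pieces lie within $2\lambda_i$ or within $3\lambda_{i-J}\le3\lambda_i/2$ of their own representatives, and the merge adds at most $\lambda_i$. It is formed in phase $i+2J$, after all its pieces, and $R_{i+2J}\ge4\lambda_i$.

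We now count the clusters in phase $p$. Those of $A_i$ are present only if $p-J-b+1<i\le p$, which leaves at most $J+b-1$ indices. Those of $B_i$ are present only if $b$ divides $i$ and $p-3J+b<i\le p-J$, which leaves at most $2b-1$ indices. The clusters of at most one set $C_i$ are present. Each set contributes at most $k$ clusters, and pending plans refer only to current representatives. Finally, $\log_m2=(\ln4)/\varepsilon+O(1)$. ∎

## 4 THEORETICAL ANALYSIS

In this section we show that Propositions 1 and 2 are tight. The main result is the following.

**Proposition 3.** *For every $\rho<8$ and all sufficiently large $k$, no deterministic incremental algorithm with $k$ clusters is $\rho$-competitive. For every $\rho<2e$ and all sufficiently large $k$, no randomized one is. Both statements hold for inputs in a finite-dimensional $\ell_1$ space.*

The proof has three parts. We construct inputs with a small optimum (Section 4.1), extract a sequence of bids from any run of the algorithm (Section 4.2), and apply Lemma 1 (Section 4.3). Section 4.4 treats extra clusters.

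### 4.1 BOUNDING $\mathrm{OPT}$

Fix weights $0<w_1\le\dots\le w_L$, to be chosen later, and let $W=\sum_\ell w_\ell$. Define
$$n_\ell=2(4L)^L\,n_1\cdots n_{\ell-1},\qquad X=[n_1]\times\dots\times[n_L].$$
For $0\le t\le L$, the *$t$-tail* of $x\in X$ is $(x_{t+1},\dots,x_L)$. There are $N_t=n_{t+1}\cdots n_L$ possible $t$-tails, with $N_L=1$.

A *hub of level $\ell$* is obtained from a point of $X$ by replacing its $\ell$-th coordinate with $0$. The number of such hubs is
$$k_\ell=\frac{|X|}{n_\ell}=\frac{N_{\ell-1}}{2(4L)^L},\tag{1}$$
which decreases with $\ell$. We place points and hubs in $\ell_1$ by the map
$$x\ \mapsto\sum_{\ell:\ x_\ell\ne0}\frac{w_\ell}2\,\mathbf e_{\ell,x_\ell},$$
where the $\mathbf e_{\ell,a}$ are distinct standard basis vectors. If $x_\ell\ne y_\ell$, then coordinate $\ell$ contributes $w_\ell$ to $d(x,y)$ when both entries are nonzero, and $w_\ell/2$ otherwise. An *outlier* is $W$ times a fresh basis vector. It is at distance at least $W$ from every other point.

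Let $k\ge|X|$. The sequence $\pi_\ell$ lists $X$ in a fixed order and then the first $k-k_\ell$ outliers. Thus $\pi_\ell$ is a prefix of $\pi_{\ell+1}$. The input $\sigma_\ell$ is $\pi_\ell$ followed by all hubs of level $\ell$. Its hubs and outliers are exactly $k$ points, and every point of $X$ is at distance $w_\ell/2$ from one of the hubs. Therefore
$$\mathrm{OPT}(\sigma_\ell)\le w_\ell/2.\tag{2}$$

### 4.2 BOUNDING $\mathrm{ALG}$

We certify that a cluster has a large radius by finding a binary tree inside it. A *tree of empty type* is a single point of $X$. For $0=t_0<t_1<\dots<t_i$, a *tree of type $(t_1,\dots,t_i)$* is the union of two trees of type $(t_1,\dots,t_{i-1})$ that have the same $t_i$-tail and different $t_i$-th coordinates. The definition makes sense because, by induction, all points of each half share their $t_{i-1}$-tail.

**Lemma 2.** *Let $c$ be a point of $X$ or a hub. Every tree of type $(t_1,\dots,t_i)$ contains a point $x$ with $x_{t_j}\ne c_{t_j}$ for all $j\in[i]$.*

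**Proof:** One of the two halves differs from $c$ in coordinate $t_i$. Apply induction to that half. ∎

The next lemma finds trees in any sequence of merges. Their types are prefixes of a single sequence, which is what allows us to treat randomized algorithms.

**Lemma 3.** *Let $P_1,\dots,P_L$ be partitions of $X$ such that $|P_\ell|\le k_\ell$ and each is a coarsening of the previous one. There are $0=t_0<t_1<\dots<t_r=L$ such that, for every $i\in[r]$, some part of $P_{t_{i-1}+1}$ contains a tree of type $(t_1,\dots,t_i)$.*

**Proof:** We construct the $t_i$ together with families $F_i$ of trees of type $(t_1,\dots,t_i)$ that have three properties:

1. The trees in $F_i$ have distinct $t_i$-tails.
2. $|F_i|\ge(4L)^{-i}N_{t_i}$. In particular, $F_i$ is nonempty.
3. If $i\ge1$, each tree in $F_i$ lies in a single part of $P_{t_{i-1}+1}$.

Let $F_0$ consist of all points of $X$. Suppose that $F_i$ has been constructed and $t_i<L$. Each of its trees lies in a single part of $P_{t_i+1}$, because the partitions coarsen. By (1) and $i\le L$,
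$$|P_{t_i+1}|\le\frac{N_{t_i}}{2(4L)^L}\le\frac{|F_i|}2.$$
Pair up the trees within each part. At most one tree per part is left over, so we obtain at least $|F_i|/4$ disjoint pairs.

The two trees of a pair have different $t_i$-tails. Label the pair with the largest coordinate in which these tails differ. Some label $t_{i+1}\in\{t_i+1,\dots,L\}$ occurs on at least $|F_i|/(4L)$ pairs. The union of each such pair is a tree of type $(t_1,\dots,t_{i+1})$ that lies in one part of $P_{t_i+1}$.

A given $t_{i+1}$-tail extends to exactly $N_{t_i}/N_{t_{i+1}}$ different $t_i$-tails. By property 1, at most this many of the unions share it. Keep one union for each $t_{i+1}$-tail that occurs. The resulting family satisfies
$$|F_{i+1}|\ge\frac{|F_i|}{4L}\cdot\frac{N_{t_{i+1}}}{N_{t_i}}\ge(4L)^{-(i+1)}N_{t_{i+1}},$$
so it has all three properties. The $t_i$ increase strictly, and the construction ends at $L$. ∎

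**Lemma 4.** *Fix an incremental algorithm with $k$ clusters and fix its random bits. There are $0=t_0<t_1<\dots<t_r=L$ such that, whenever $t_{i-1}<\ell\le t_i$,*
$$\mathrm{ALG}(\sigma_\ell)\ge\sum_{j=1}^iw_{t_j}-\frac{w_\ell}2\,\mathbb 1\{\ell=t_i\}.\tag{3}$$

**Proof:** Call $\ell$ *clean* if every outlier is a singleton cluster after $\pi_\ell$. In that case, let $P_\ell$ be the algorithm's partition of $X$ at that moment. It has at most $k_\ell$ parts. If $\ell$ is not clean, then no later level is clean, and we set $P_\ell=\{X\}$. These partitions satisfy the assumptions of Lemma 3, which supplies the $t_i$.

If $\ell$ is not clean, some cluster contains an outlier and another point. Then $\mathrm{ALG}(\sigma_\ell)\ge W$, and (3) holds.

Suppose that $\ell$ is clean. Since $\ell\ge t_{i-1}+1$, some part of $P_\ell$ contains a tree of type $(t_1,\dots,t_i)$. The tree remains in one cluster while the hubs arrive. Let $c$ be a best center of that cluster at the end of $\sigma_\ell$. If $c$ is an outlier, the radius is at least $W$. Otherwise, $c$ is nonzero in every coordinate except possibly $\ell$. For the point $x$ from Lemma 2, each coordinate $t_j\ne\ell$ contributes $w_{t_j}$ to $d(c,x)$, and a coordinate $t_j=\ell$ contributes at least $w_\ell/2$. The latter case can occur only for $j=i$. ∎

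### 4.3 BOUNDING THE COMPETITIVE RATIO

The last term in (3) is the algorithm's only gain from the hubs. We make it negligible by repeating each weight many times.

**Proof of Proposition 3:** Suppose that an algorithm is $\rho$-competitive. Choose an integer $M$ so large that
$$c=\tfrac12\,(1+1/M)(\rho+1/M)$$
is less than $4$ in the deterministic case, and less than $e$ in the randomized case. Choose an integer $a$ such that $U=(1+1/M)^a$ is large enough for Lemma 1. Let $w_1\le\dots\le w_L$ list each of the values $(1+1/M)^j$, $0\le j\le a$, exactly $M$ times. The set $X$ now depends only on $\rho$ and on the case, and we take any $k\ge|X|$.

Fix the random bits and take $t_1,\dots,t_r$ from Lemma 4. Use the distinct values among $w_{t_1},\dots,w_{t_r}$ as bids. The last bid is $w_L=U$.

Consider a weight value $u$. Let $f$ be the first index with $w_{t_f}\ge u$, and put $S=\sum_{j\le f}w_{t_j}$. Then $S\ge\mathrm{pay}(u)$. Every level $\ell$ with $w_\ell=u$ satisfies $\ell>t_{f-1}$, and (3) gives the following.

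- If $\ell<t_f$, then $\mathrm{ALG}(\sigma_\ell)\ge S$.
- If $\ell=t_f$, then $\mathrm{ALG}(\sigma_\ell)\ge S-u/2$.
- If $\ell>t_f$, the sum in (3) has a further term of size at least $u$, so $\mathrm{ALG}(\sigma_\ell)\ge S$.

Averaging over the $M$ levels of weight $u$, we get
$$\frac1M\sum_{\ell:\ w_\ell=u}\mathrm{ALG}(\sigma_\ell)\ge\mathrm{pay}(u)-\frac u{2M}.$$
The inputs $\sigma_\ell$ do not depend on the random bits. By (2), the left-hand side has expectation at most $\rho u/2$. Hence
$$\mathbb E[\mathrm{pay}(u)]\le\tfrac12(\rho+1/M)\,u.$$

Finally, given $T\in[1,U]$, let $u$ be the smallest weight value that is at least $T$. All bids are weight values, so $\mathrm{pay}(T)=\mathrm{pay}(u)$. Since $u\le(1+1/M)T$, we obtain $\mathbb E[\mathrm{pay}(T)]\le cT$. The bids are deterministic if the algorithm is, so both cases contradict Lemma 1. ∎

### 4.4 BOUNDING THE NUMBER OF CLUSTERS

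The leading term in Proposition 2 comes from keeping $k$ clusters per phase until $R$ has doubled. We show that this waiting cannot be avoided.

**Proposition 4.** *Let $\varepsilon\in(0,1)$, $m=1+\varepsilon/2$, and $k\ge(3/\varepsilon)^4$. If a deterministic incremental algorithm with $s$ clusters is $(2+\varepsilon)$-competitive, then*
$$s\ge(\log_m2-4)\,k=\Big(\frac{\ln4}\varepsilon-O(1)\Big)k.$$

**Proof:** Let $L=\lceil\log_m(2/(1+\varepsilon))\rceil$. Since $m^2\ge1+\varepsilon$ and $m^{2/\varepsilon}\ge2$, we have $\log_m2-2\le L\le3/\varepsilon$. It suffices to prove $s\ge(L-2)k$, and we may assume $L\ge3$. Choose $\gamma>m$ with $\gamma^{L-1}<2/(1+\varepsilon)$, and put $w_g=\gamma^g$. Then
$$w_{g+1}>m\,w_g\quad\text{and}\quad w_g>\frac{1+\varepsilon}2\,w_L\qquad\text{for all }g\in[L].\tag{4}$$

Let $q=L^2$ and $h=k-L^3$. *Generation $g$* is a grid with $h$ rows and $q$ columns. Two of its points are at distance $w_g$ if they share a row, $w_{g+1}$ if they share a column, and $w_g+w_{g+1}$ otherwise.

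The input $\tau_\ell$ lists generations $1,\dots,\ell$. It then lists one hub for each row of generation $\ell$, and one for each column of every earlier generation. Each hub is joined to the points of its row or column by edges of length $w_\ell/2$, and distances within a generation are shortest-path distances. These rows and columns have diameter at most $w_\ell$, so the hubs change no distance between grid points. Different generations, with their hubs, are at one fixed distance that exceeds $mw_L$ and all other distances. There are at most $h+Lq=k$ hubs, so $\mathrm{OPT}(\tau_\ell)\le w_\ell/2$. Thus every cluster has radius at most $mw_\ell$ at the end of $\tau_\ell$.

First consider $\tau_g$. By (4), a ball of radius $mw_g$ meets at most one row of generation $g$. Clusters are never split, so just after generation $g$ has arrived, no cluster meets two of its rows. At that moment, at most $s/q$ of its rows can have all their points in different clusters. In each of the other rows, mark two points that share a cluster. This gives at least $h-s/q$ marked pairs in generation $g$. The algorithm is deterministic, so each marked pair also shares a cluster at the end of $\tau_L$.

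We claim that a ball of radius $mw_L$ in $\tau_L$ contains at most one marked pair. The ball meets only one generation $g$. If $g=L$, it meets only one row. Let $g<L$. If the center is a grid point, the ball contains no grid point outside the center's row and column, because (4) gives
$$w_g+w_{g+1}>(1+\varepsilon)w_L>mw_L.$$
So only the center's row can contribute a pair. If the center is a hub, the ball contains no grid point outside the hub's column, because
$$w_L/2+w_g>mw_L.$$
So it contains no pair. This proves the claim.

Distinct marked pairs therefore lie in distinct clusters, and $s\ge L(h-s/q)$. As $k\ge L^4$, we get $s(1+1/L)\ge(L-1)k$, which implies $s\ge(L-2)k$. ∎

### 4.5 DISCUSSION

The analysis of the doubling algorithm loses a factor $2$ by certifying the optimum through pairwise distances. It loses a further factor $4$, or $e$, by guessing the scale and accumulating drift. Proposition 3 shows that one family of inputs forces both losses at once. No other multiplier or merging rule does better for all $k$, even if it stores the entire stream.

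The results have limits. The threshold on $k$ in Proposition 3 is doubly exponential in the number of levels $L$, and smaller ratios may be attainable for small $k$ or in Euclidean space. Centers are input points throughout, and Proposition 3 does not apply if the algorithm may use arbitrary points of a known ambient space. We also do not settle the version of the problem that minimizes the largest diameter.

## 5 CONCLUSION

We have determined the optimal competitive ratios of incremental $k$-center clustering in general metric spaces. They are $8$ for deterministic algorithms and $2e$ for randomized ones, and the doubling algorithm attains both. With extra clusters, delayed merging reaches the ratio $2+\varepsilon$ using $(\ln4+o(1))\,k/\varepsilon$ clusters, and no deterministic algorithm improves the leading constant.

Natural next questions are the exact ratio with $2k$ clusters, the number of extra clusters needed by randomized algorithms, and the optimal ratio in Euclidean space.

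## References

Ackerman, M., & Dasgupta, S. (2014). Incremental clustering: The case for extra clusters. In *Advances in Neural Information Processing Systems 27*.

Arutyunova, A., & Röglin, H. (2025). The price of hierarchical clustering. *Algorithmica*, 87(10), 1420–1452.

Charikar, M., Chekuri, C., Feder, T., & Motwani, R. (1997). Incremental clustering and dynamic information retrieval. In *Proceedings of the 29th ACM Symposium on Theory of Computing*. Journal version: *SIAM Journal on Computing*, 33(6), 1417–1440, 2004.

Chrobak, M., Kenyon, C., Noga, J., & Young, N. E. (2008). Incremental medians via online bidding. *Algorithmica*, 50(4), 455–478.

Dasgupta, S., & Long, P. M. (2005). Performance guarantees for hierarchical clustering. *Journal of Computer and System Sciences*, 70(4), 555–569.

Forster, S., & Skarlatos, A. (2024). Dynamic consistent $k$-center clustering with optimal recourse. arXiv:2412.03238.

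Gonzalez, T. F. (1985). Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38, 293–306.

Guha, S. (2009). Tight results for clustering and summarizing data streams. In *Proceedings of the 12th International Conference on Database Theory*.

McCutchen, R. M., & Khuller, S. (2008). Streaming algorithms for $k$-center clustering with outliers and with anonymity. In *Proceedings of APPROX*.

Valko, M., Kveton, B., Huang, L., & Ting, D. (2010). Online semi-supervised learning on quantized graphs. In *Proceedings of the 26th Conference on Uncertainty in Artificial Intelligence*.
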